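# Exact Phase Limits of Tracking Control for ON/OFF Multi-Agent Systems Using Broadcast Signals

Claude

*Autonomous unpublished manuscript*

*Abstract*—In deterministic broadcast control, ON/OFF agents integrate a common tracking error and divide their roles through gains that depend on their own state and on the sign of the error. Amano, Jimbo, and Fujimoto proved that all such agents track when the plant is strictly positive real, and they left the relaxation of this phase condition open. This paper determines exactly which frequency-dependent phase bounds can replace it for stable, strictly proper, single-input single-output plants. The bounds guarantee tracking if and only if they lie within 90° of the phase of a causal multiplier with a nonnegative, nonincreasing kernel. The main result is the necessity. When no such multiplier exists, we construct a rational plant within the bounds and agents whose tracking error oscillates periodically. The construction works for any number of agents and for gain ratios arbitrarily close to one, although the order of the plant is not bounded. Consequently, the phase bounds of strict positive realness cannot be widened on any frequency band. We also show that the necessity fails when the gain ratio is exactly one.

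*Index Terms*—Broadcast control, converse theorem, multiplier, periodic solution, positive realness, tracking control

## I. INTRODUCTION

Power sources that feed one load, or motors that drive one shaft, must share a task whose success is measured by a single error signal. Broadcast control sends this signal to all agents and needs no communication among them. Early schemes made the agents act differently by randomization [2],[3].

Amano et al. [1] replaced randomization with a deterministic law, the autonomous switching controller (ASC). Each agent integrates the error and switches according to the sign of the integral. The integrator gain may be larger toward the switching point than away from it, and this asymmetry sets the tendency of the agent to run or stop. Theorem 1 of [1] uses hyperstability [4] to prove tracking for every such design when the plant is strictly positive real (SPR). The authors name this assumption as the limitation of their method.

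The SPR assumption is useful because it constrains only the phase of the plant. We therefore ask which other phase bounds give the same guarantee.

Multipliers are the usual means of relaxing positive realness. O'Shea [5] and Zames and Falb [6] introduced a large class for memoryless monotone nonlinearities, and related stability criteria exist for hysteresis [7],[8]. Separation arguments can certify that no multiplier exists [9]–[11], but such a certificate does not by itself give an unstable loop. Seiler and Carrasco [12] constructed periodic solutions from single-frequency certificates in discrete time. Kharitenko and Scherer [13] handled general certificates by replicating the plant and using a vector-valued nonlinearity. For a fixed scalar plant, Kharitenko [14] recently showed that the O'Shea–Zames–Falb test is not necessary. Other converse theorems test a system against all passive environments [15], or treat linear loops with uncertain magnitude [16]. None of these results applies to the ASC, which is a specific scalar system with memory.

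This paper proves the following for stable, strictly proper plants.

1) Phase bounds guarantee tracking for all ASC designs if and only if they admit a multiplier from an explicit class.
2) If they do not, a plant within the bounds has a periodic tracking error, even when the gain ratio is limited to any given $\rho>1$.
3) The value $\rho=1$ is a true exception.

The sufficiency in 1) adapts the multiplier method of [5],[6]. The necessity starts from a separation argument in the manner of [9],[10]. The new step is to read the certificate as the response of a plant to a narrow pulse train, and to realize this response by changing the magnitude of the plant while its phase stays within the bounds. As in Tsypkin's analysis of relay systems [17], we then verify that the response reproduces the pulses.

Section II defines the system and the phase classes. Section III states the theorems, and Section IV applies them to examples. Sections V and VI discuss their scope. The proofs are in the Appendix.

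## II. PROBLEM FORMULATION

### A. Controlled System

The plant is
$$\dot x_p=A_px_p+b_pu_p,\qquad y_p=c_px_p,\qquad u_p=\sum_{i=1}^m u_{pi},\tag{1}$$
with transfer function $G(s)=c_p(sI-A_p)^{-1}b_p$.

Assumption 1: $A_p$ is Hurwitz, $G(0)>0$, and $G$ has no zero on the imaginary axis.

The agents receive only $e=y_r-y_p$. They follow the ASC law of [1] with levels $U_n<U_p$:
$$\dot\varphi_i=K_i(\varphi_i,e)\,e,\qquad u_{pi}=\begin{cases}U_p:&\varphi_i>0\\ U_n:&\varphi_i\le0,\end{cases}\tag{2}$$
$$K_i(\varphi_i,e)=\begin{cases}\overline k_i(\varphi_i):&\varphi_ie<0\\ \underline k_i(\varphi_i):&\varphi_ie\ge0.\end{cases}\tag{3}$$
The gains satisfy $0<\underline k_i\le\overline k_i$ and are piecewise continuous, bounded, and bounded away from zero. We call $\overline k_i/\underline k_i$ the *gain ratio*.

Assumption 2: $y_r$ is the output of a copy of (1) driven by a constant $u_r\in[mU_n,mU_p]$.

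The error system is then
$$\dot x=A_px-b_pv,\qquad e=c_px,\qquad v=u_p-u_r.\tag{4}$$
Solutions are absolutely continuous and satisfy the equations almost everywhere on $[0,\infty)$. To cover sliding motions, $u_{pi}$ may take any measurable values in $[U_n,U_p]$ while $\varphi_i=0$. Our counterexamples do not use this freedom.

### B. Control Objective

Let $\theta_G(\omega)$ be the continuous phase of $G(j\omega)$ with $\theta_G(0)=0$. If $G$ has relative degree $r$ and $n_+$ zeros in the right half-plane, then
$$\theta_G(\omega)=-\frac\pi2(r+2n_+)+O(1/\omega)\qquad(\omega\to\infty).\tag{5}$$

For continuous $\alpha,\beta:[0,\infty)\to\mathbb R$, the *phase class* $\mathcal P(\alpha,\beta)$ consists of the plants of any order that satisfy Assumption 1 and
$$\alpha(\omega)+\frac{c}{1+\omega}\le\theta_G(\omega)\le\beta(\omega)-\frac{c}{1+\omega}\qquad(\omega\ge0)\tag{6}$$
for some $c>0$ depending on the plant. This is the margin used in the SPR property. Indeed, a stable, strictly proper $G$ is SPR exactly when $\operatorname{Re}G(j\omega)>0$ and $\lim_{\omega\to\infty}\omega^2\operatorname{Re}G(j\omega)>0$ [18, Lemma 6.1]. Thus the strictly proper SPR plants form the class $\mathcal P(-\pi/2,\pi/2)$.

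A phase class is *safe* if $e\to0$ for every plant in it, every design (2),(3), every reference satisfying Assumption 2, and every solution. Our objective is to find all safe classes.

## III. PHASE LIMITS OF BROADCAST CONTROL

### A. Safe Phase Classes

Let $\mathcal H$ be the set of bounded, nonnegative, nonincreasing functions $h$ on $[0,\infty)$ with $\int h\le1$. Define
$$M_h(s)=1-\int_0^\infty h(t)\mathrm e^{-st}dt,\qquad \psi_h(\omega)=\arg M_h(j\omega).\tag{7}$$
Up to null sets, the members of $\mathcal H$ are the mixtures of rectangles $h(t)=\int_{(t,\infty)}\tau^{-1}d\nu(\tau)$, where $\nu$ is a probability measure on $(0,\infty]$ with $\int\tau^{-1}d\nu<\infty$. Hence
$$M_h(j\omega)=\int\Lambda(\omega\tau)\,d\nu(\tau),\qquad \Lambda(x)=g(x)+j\frac{1-\cos x}{x},\qquad g(x)=1-\frac{\sin x}{x},\tag{8}$$
where $\Lambda(\infty)=1$. In particular, $0\le\psi_h(\omega)<\pi/2$ for $\omega>0$.

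**Theorem 1**
Suppose that some $h\in\mathcal H$ satisfies
$$\psi_h(\omega)-\frac\pi2\le\alpha(\omega),\qquad \beta(\omega)\le\psi_h(\omega)+\frac\pi2\qquad\text{for all }\omega>0.\tag{9}$$
Then $\mathcal P(\alpha,\beta)$ is safe.

Proof
The proof is given in Appendix A.1. □

The choice $h=0$ recovers Theorem 1 of [1] for strictly proper plants.

### B. Oscillation in All Other Classes

The main result is that (9) cannot be weakened.

**Theorem 2**
Suppose that $\mathcal P(\alpha,\beta)$ is nonempty and that no $h\in\mathcal H$ satisfies (9). Fix any $m\ge1$, $U_n<U_p$, and $\rho>1$. Then there are a plant in $\mathcal P(\alpha,\beta)$, a constant reference with $mU_n<u_r<mU_p$, and $m$ identical agents with
$$\underline k_i\equiv1,\qquad 1\le\overline k_i(\varphi_i)\le\rho,$$
such that the closed loop has a periodic solution with $e\not\equiv0$. Each agent switches twice per period, and $e\ne0$ at the switching times.

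Proof
The proof is given in Appendix A.2. □

**Corollary 1**

1) A safe phase class that contains $1/(s+a)$ for every $a>0$ contains only SPR plants.
2) Every plant in a safe class is minimum phase, has relative degree one, and satisfies $-\pi/2<\theta_G<\pi$.
3) A plant $G$ satisfying Assumption 1 belongs to some safe class if and only if
$$\inf_{\omega\ge0}\operatorname{Re}\frac{M_h(j\omega)}{G(j\omega)}>0\quad\text{for some }h\in\mathcal H\text{ with }\textstyle\int h<1.\tag{10}$$
Otherwise, for every $\varepsilon>0$, the conclusion of Theorem 2 holds with a plant whose phase is within $\varepsilon/(1+\omega)$ of $\theta_G$.

Proof
By Theorem 2, a nonempty safe class satisfies (9). In 1), letting $a\to0$ gives $\alpha\le-\pi/2$, so (9) forces $\psi_h\equiv0$. Part 2) follows from (5), (9), and $0\le\psi_h<\pi/2$.

For 3), Appendix A.1 derives (10) from (9). Conversely, (10) gives $|\theta_G-\psi_h|<\pi/2$ by continuity, so $r=1$. It then gives $\cos(\theta_G-\psi_h)\ge c/(1+\omega)$, and $G$ lies in the safe class $\mathcal P(\psi_h-\pi/2,\psi_h+\pi/2)$. The last claim is Theorem 2 for the bounds $\theta_G\pm\varepsilon/(1+\omega)$. □

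### C. Symmetric Gains

The condition $\rho>1$ in Theorem 2 is sharp. Let
$$\psi^*(\omega)=2\arctan\omega-2\arctan(\omega/9),\qquad \mathcal P^*=\mathcal P(\psi^*-\pi/2,\ \psi^*+\pi/2).\tag{11}$$

**Theorem 3**
The class $\mathcal P^*$ is nonempty and violates (9) for every $h\in\mathcal H$, so Theorem 2 applies to it. However, if $\overline k_i=\underline k_i$ for all $i$, then $e\to0$ for every plant in $\mathcal P^*$ under Assumption 2.

Proof
The proof is given in Appendix A.3. □

## IV. EXAMPLES

### A. Phase Lead Close to 180°

For $p>1$, take $G(s)=(s+1)^2/(s+p)^3$ and $h(t)=(p-1)\mathrm e^{-pt}$. Then $M_h(s)=(s+1)/(s+p)$ and
$$\operatorname{Re}\frac{M_h(j\omega)}{G(j\omega)}=\frac{p^2+(2p-1)\omega^2}{1+\omega^2}\ge2p-1.$$
Every ASC design therefore tracks. Since $\theta_G(\sqrt p)=\pi-5\arctan p^{-1/2}$, the bound $\pi$ in Corollary 1 is best possible.

### B. Trade-Off Between Lag and Lead

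Applying $1-\cos2x\le4(1-\cos x)$ and $g(x)\le2g(2x)$ to (8) gives
$$\tan\psi_h(2\omega)\le4\tan\psi_h(\omega).$$
Because $\tan20^\circ>4\tan5^\circ$, no nonempty safe class allows both a lag of 85° at one frequency and a lead of 110° at twice that frequency. Linear analysis does not detect this obstruction. By the Nyquist criterion, an integral controller of any positive gain stabilizes every plant with $-\pi/2<\theta_G<\pi$.

### C. Plant of the Original Experiments

The plant $G(s)=(75s+4900)/(s^2+98s+4900)$ of [1] has $\theta_G=-\pi/2+98/(3\omega)+o(1/\omega)$. Suppose that a safe class contains it. Then (9) gives $\limsup_{\omega\to\infty}\omega\operatorname{Im}M_h(j\omega)\le98/3$. By (8), the mean value of this function is $\int\tau^{-1}d\nu$, so $|1-M_h(j\omega)|\le196/(3\omega)$. Hence
$$\beta(\omega)\le\frac\pi2+\arcsin\frac{196}{3\omega}\qquad(\omega>196/3).$$
At 1000 rad/s, the class can exceed the SPR lead of 90° by less than 4°.

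## V. DISCUSSION

The safe classes admit plants far from SPR, but they do so only by rotating the permitted half-plane. Additional lead is paid for with an equal loss of permitted lag. A designer who must accommodate every first-order lag has no phase class better than the one used in [1].

The functions $M_h$ are the causal O'Shea–Zames–Falb multipliers whose kernels are bounded and nonincreasing. Symmetric agents are memoryless functions of the integrated error, and Theorem 3 exploits this with a noncausal multiplier. Theorem 2 shows that the resulting advantage is lost once any asymmetry is permitted.

The necessity concerns phase classes. We do not claim that an individual plant violating (10) must fail, and [14] suggests caution on that point. The constructed plants have sharp resonances, and we neither bound their order nor prove that the periodic solutions attract. The constructed gain $\overline k_i$ generally varies with $\varphi_i$, which the theorem of [1] allows. Direct feedthrough and the smooth controller of [1] are not treated.

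## VI. CONCLUSION

For stable, strictly proper plants, condition (9) describes all nonempty phase classes on which every ASC design tracks. Every other nonempty class contains a plant that oscillates under agents with arbitrarily small asymmetry. In particular, the SPR class is maximal.

Two questions remain. One is the classification for gains that are constant on each side of the switching point. The other is the classification for plants of bounded order.

## APPENDIX

The symbols $c$ and $C$ denote positive constants that may change from line to line. We write $e_\pm=\max(\pm e,0)$.

### A.1 Proof of Theorem 1

*Frequency inequality.* Let $G\in\mathcal P(\alpha,\beta)$. By (9), $|\theta_G-\psi_h|\le\pi/2-c/(1+\omega)$. Hence $r=1$ by (5), so $|1/G(j\omega)|\ge c(1+\omega)$ and $\operatorname{Re}(1/G(j\omega))$ is bounded. It follows that $\operatorname{Re}(M_h/G)\ge c|M_h|$.

Outside any neighborhood of $\omega=0$, $|M_h|$ is bounded away from zero. Near $\omega=0$, $\operatorname{Re}(1/G)>0$. Thus $\operatorname{Re}((M_h+\varepsilon)/G)$ has a positive infimum for small $\varepsilon>0$. Replacing $h$ by $h/(1+\varepsilon)$ gives (10). Let $\delta>0$ be the infimum in (10).

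*Agents.* Put $v_i=u_{pi}-u_r/m$ for $t\ge0$ and $v_i=0$ for $t<0$. Define
$$p_i=v_i-h*v_i,\qquad \Phi_i(\varphi)=\int_0^\varphi\frac{d\varphi'}{\underline k_i(\varphi')}.$$
Let $(t_a,t_b)$ be a component of $\{t>0:\varphi_i(t)>0\}$, and put $V=U_p-u_r/m\ge0$. On this interval,
$$p_i(t)=\Big(1-\int h\Big)V+\int_{-\infty}^{t_a}h(t-s)\,(V-v_i(s))\,ds$$
is nonnegative and nonincreasing. Also, (3) gives $\frac{d}{dt}\Phi_i(\varphi_i)\le e$, so $\int_{t_a}^te\ge-\Phi_i(\varphi_i(t_a))$. The second mean value theorem yields
$$\int_{t_a}^tp_ie\ge-p_i(t_a+)\,\Phi_i(\varphi_i(t_a))\qquad(t_a<t\le t_b).$$
The right-hand side is zero unless $t_a=0$. Components of $\{\varphi_i<0\}$ are symmetric. On $\{\varphi_i=0\}$ we have $\dot\varphi_i=0$, and hence $e=0$, almost everywhere. Therefore $p=\sum_ip_i$ satisfies
$$\int_0^{t_1}pe\,dt\ge-C\qquad\text{for all }t_1>0.\tag{A.1}$$

*Plant.* Let $\tilde v=v\mathbf 1_{[0,t_1]}$ and $\tilde p=\tilde v-h*\tilde v$, and let $y$ be the response of $G$ to $\tilde v$ from rest. Parseval's identity and (10) give
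$$\delta\int_0^\infty y^2dt\le\int_0^\infty\tilde p\,y\,dt.$$
On $[0,t_1]$, $\tilde p=p$ and $y+e$ is the exponentially decaying free response of (4). After $t_1$, $|y(t)|\le C\mathrm e^{-c(t-t_1)}$. Since $\tilde p$ is uniformly bounded, (A.1) bounds the right-hand side independently of $t_1$. Thus $e\in L^2$. As $\dot e$ is bounded, $e\to0$. □

### A.2 Proof of Theorem 2

Write $\mathcal P=\mathcal P(\alpha,\beta)$ and fix $G_0\in\mathcal P$. An *admissible waveform* is a function
$$f(t)=\sum_{n\in S}\operatorname{Re}\big[z_n(1-\mathrm e^{jn\Omega t})\big],\qquad z_n=\lambda_n\mathrm e^{j\vartheta_n},\tag{A.2}$$
where $\Omega>0$, $S$ is a finite set of positive integers, $\lambda_n>0$, and $\alpha(n\Omega)<\vartheta_n<\beta(n\Omega)$. Put $T=2\pi/\Omega$.

Lemmas 1 and 2 realize such a waveform approximately as the error caused by a pulse train. Lemma 3 obtains a waveform from the failure of (9). We then design agents that return the same pulse train.

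**Lemma 1**
Given (A.2), $z_0>0$, and $\varepsilon>0$, there is $G\in\mathcal P$ with $|G(jn\Omega)-z_n|<\varepsilon$ for $n\in S\cup\{0\}$ and $|G(jn\Omega)|<\varepsilon/n$ for all other $n\ge1$.

Proof
We first describe one step. Let $G\in\mathcal P$, $\omega_0\ge0$, and $0<\gamma<\pi/2$. Suppose that $\theta_G(\omega_0)$ is farther than $\gamma$ from both $\alpha(\omega_0)$ and $\beta(\omega_0)$. For complex $\kappa$ with $|\kappa|<\sin\gamma$ and for $\zeta>0$, put
$$W_\zeta(s)=1+\frac{\kappa\zeta}{s+\zeta-j\omega_0}+\frac{\bar\kappa\zeta}{s+\zeta+j\omega_0}.$$
If $\omega_0=0$, take $\kappa$ real and omit the last term. As $\zeta\to0$, the following hold on $\omega\ge0$:

- $W_\zeta(j\omega_0)\to1+\kappa$.
- $|W_\zeta(j\omega)-1|\le|\kappa|+O(\zeta)$ uniformly, so eventually $|\arg W_\zeta|<\gamma$.
- $(1+\omega)|W_\zeta(j\omega)-1|\to0$ uniformly outside any neighborhood of $\omega_0$.

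The second property preserves (6) near $\omega_0$, and the third preserves it elsewhere. Thus $GW_\zeta\in\mathcal P$ for small $\zeta$.

Now set $\lambda_0=z_0$ and $\vartheta_0=0$, and fix $B>0$. For $n\in S\cup\{0\}$ let
$$\ell_n=\ln\frac{B\lambda_n}{|G_0(jn\Omega)|}+j\big(\vartheta_n-\theta_{G_0}(n\Omega)\big).$$
Choose $\gamma$ so that every $\vartheta_n$ and $\theta_{G_0}(n\Omega)$ is farther than $2\gamma$ from its bounds. Choose an integer $J$ so that all $\kappa_n=\mathrm e^{\ell_n/J}-1$ satisfy $|\kappa_n|<\sin\gamma$.

Starting from $G_0$, apply the step $J$ times at each $\omega_0=n\Omega$ with $\kappa=\kappa_n$. Each $\zeta$ is chosen after the preceding ones, so the accumulated errors can be made arbitrarily small. The phase at $n\Omega$ then stays within $\gamma$ of the segment from $\theta_{G_0}(n\Omega)$ to $\vartheta_n$, so every step is permitted.

The product $W$ of the factors satisfies $|(G_0W)(jn\Omega)-Bz_n|<1$ for $n\in S\cup\{0\}$, and $|W(jn\Omega)|\le2$ for all other $n$. Since $|G_0(jn\Omega)|\le C/n$, the plant $G_0W/B$ works for large $B$. □

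For $0<w<T/4$, the *pulse input* is the $T$-periodic signal equal to $mU_p$ on $(-w,w)$ and to $mU_n$ on $[w,T-w]$.

**Lemma 2**
Let $f$ be admissible, with $\int_0^tf\le-ct^2$ on $[-\eta,T]$ for some $\eta>0$. There is $\eta_1>0$ with the following property. For every $\varepsilon>0$, there are $w<\varepsilon$, a plant in $\mathcal P$, and $u_r\in(mU_n,mU_p)$ such that the periodic response $e$ of (4) to the pulse input satisfies:

1) $\|e-f\|_\infty<\varepsilon$.
2) $e>0$ on $[-\eta_1,-w]$ and $e<0$ on $[w,\eta_1]$, where $w<\eta_1$.
3) $F(t)=\int_w^te$ is zero at $\pm w$, positive on $(-w,w)$, and negative on the rest of $[-\eta,T]$.

Proof
Since $\dot f(0)<0$, choose $\eta_1<\min(\eta,T/2)$ with $\dot f<0$ on $[-\eta_1,\eta_1]$. Put $s_n=\sin(n\Omega w)/(n\Omega w)$ and
$$f_w(t)=\sum_{n\in S}s_n\operatorname{Re}\big[z_n(s_n-\mathrm e^{jn\Omega t})\big].$$
Then $\int_{-w}^wf_w=0$, and $f_w\to f$ in $C^1$ as $w\to0$. For small $w$, the function $\int_w^tf_w$ is strictly concave on $[-\eta_1,\eta_1]$ and negative on the rest of $[-\eta,T]$. Hence $f_w$ satisfies 1)–3). Fix such a $w$.

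With $\Delta=m(U_p-U_n)$, the pulse input has the Fourier series
$$u_p=mU_n+\frac{2w\Delta}{T}+\frac{4w\Delta}{T}\sum_{n\ge1}s_n\cos n\Omega t.$$
Take $G$ from Lemma 1 with $z_0=1+2\sum_S|z_n|$ and accuracy $\varepsilon'$. Let
$$R(t)=\sum_{n\ge1}s_n\operatorname{Re}\big[G(jn\Omega)\mathrm e^{jn\Omega t}\big],\qquad R_0=\frac1{2w}\int_{-w}^wR\,dt.$$
Use the plant $TG/(4w\Delta)\in\mathcal P$ and the reference input
$$u_r=mU_n+\frac{2w\Delta}{T}\Big(1+\frac{2R_0}{G(0)}\Big).$$
The periodic error is then $e=R_0-R$, so $\int_{-w}^we=0$.

Since $|s_n|\le1/(n\Omega w)$, we have $e\to f_w$ uniformly as $\varepsilon'\to0$. The zeros $\pm w$ of $F$ are fixed, and they are simple in the limit. Thus 1)–3) persist for small $\varepsilon'$. Finally, $2|R_0|<G(0)$ for small $\varepsilon'$, which gives $mU_n<u_r<mU_p$. □

**Lemma 3**
Suppose that $\theta_{G_0}=-\pi/2+O(1/\omega)$ and that no $h\in\mathcal H$ satisfies (9). Then some admissible waveform $f_0$ satisfies
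$$E_0(t):=\int_0^tf_0\le-\frac{ct^2}{1+t}\qquad(t\ge0).\tag{A.3}$$

Proof
Define $D(\omega,\tau)=(1+1/\tau)\Lambda(\omega\tau)$, with $D(\omega,0)=j\omega/2$ and $D(\omega,\infty)=1$. This function is jointly continuous on $(0,\infty)\times[0,\infty]$. Consider the convex hull in $C[0,\infty]$ of the functions
$$\tau\mapsto\operatorname{Re}\big[D(\omega,\tau)\mathrm e^{-j\vartheta}\big],\qquad\omega>0,\quad\alpha(\omega)<\vartheta<\beta(\omega).\tag{A.4}$$

Suppose first that the hull contains a strictly negative function. By continuity, we can move its finitely many frequencies to distinct rationals while keeping it below some $-c$. Its weights and phases then define an admissible $f_0$. Since
$$\frac1t\int_0^t(1-\mathrm e^{j\omega s})\,ds=\overline{\Lambda(\omega t)},$$
the negative function equals $(1+1/t)E_0(t)/t$ at $\tau=t$. This is (A.3).

Otherwise, the Hahn–Banach and Riesz theorems give a probability measure $\mu$ on $[0,\infty]$ that integrates every function (A.4) to a nonnegative number. We show that this implies (9), which is a contradiction.

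Put $M(\omega)=\int D(\omega,\tau)\,d\mu$, $\mu_0=\mu(\{0\})/2$, and $d\nu=(1+1/\tau)d\mu$ on $(0,\infty]$. Then
$$\operatorname{Re}M=\int g(\omega\tau)\,d\nu,\qquad \omega\operatorname{Im}M=\mu_0\omega^2+\int\frac{1-\cos\omega\tau}{\tau}\,d\nu.$$
Thus $M\neq0$, and $\psi=\arg M\in[0,\pi/2]$ is continuous on $\omega>0$. The inequality $\cos(\psi-\vartheta)\ge0$ holds on the open interval $\alpha<\vartheta<\beta$, so it is strict there. Following $\vartheta=\theta_{G_0}(\omega)$ from $\omega=0$ gives $|\psi-\theta_{G_0}|<\pi/2$. Consequently,
$$\psi-\pi/2\le\alpha,\qquad\beta\le\psi+\pi/2.\tag{A.5}$$

It remains to show that $M$ is a positive multiple of some $M_h$. Since $\psi<\theta_{G_0}+\pi/2=O(1/\omega)$, we have $\omega\operatorname{Im}M\le C(1+\operatorname{Re}M)$ for all $\omega>0$. Average this over $0<\omega<X$. Because $g(x)$ lies between two positive multiples of $\min(1,x^2)$, we obtain
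$$\frac{\mu_0X^2}{3}+\int\frac{g(X\tau)}{\tau}\,d\nu\le C_1+C_1\int g(X\tau)\,d\nu.$$
All the integrals are finite, and $C_1$ is independent of $X$. With $\tau_0=1/(2C_1)$, it follows that
$$\frac{\mu_0X^2}{3}+\frac12\int_{(0,\tau_0]}\frac{g(X\tau)}{\tau}\,d\nu\le C_1+2C_1\,\nu((\tau_0,\infty]).$$
Letting $X\to\infty$ and using Fatou's lemma gives $\mu_0=0$ and $\int\tau^{-1}d\nu<\infty$. Hence $\nu$ is finite and nonzero. After normalization $M$ has the form (8), and (A.5) becomes (9). □

We now construct the agents. There are two cases according to (5).

**Case 1: $\theta_{G_0}\to-\pi/2$.**

Take $f_0$ from Lemma 3. It has negative mean, so a symmetric integrator would drift downward. We add a fast ripple, which a slightly asymmetric integrator rectifies to cancel the drift.

*Step 1: Parameters.* By (A.3), $f_0(0)=0$ and $\dot f_0(0)<0$. Choose $\eta<T/4$ so small that $f_0>0$ on $[-\eta,0)$, $f_0<0$ on $(0,\eta]$, and $E_0\le E_0(\eta)$ on $[\eta,T]$. Then $E_0\le-c_0t^2$ on $[-\eta,T]$ for some $c_0>0$, and
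$$E_0(t)\le E_0(s)\qquad(0\le s\le\eta,\ \ s\le t\le T).\tag{A.6}$$
Put
$$d_0=\min\{-E_0(\eta),\,-E_0(-\eta/2)/4\}>0,\qquad I=[T-\eta,\,T-\eta/2].$$
Choose $\xi\in(0,\rho-1]$ with $\xi\int_0^T(|f_0|+2)\,dt\le d_0/2$. For an integer $L$, let
$$a(t)=\Big(\frac{1+\cos\Omega t}{1+\cos\Omega\eta}\Big)^L=\sum_{|l|\le L}a_l\mathrm e^{jl\Omega t},\qquad a_l=a_{-l}>0.$$
We have $a\le1$ on $[\eta,T-\eta]$, while $\int_Ia\to\infty$ as $L\to\infty$. Fix $L$ with $(\xi/\pi)\int_Ia>\max_{[0,T]}|E_0|$.

*Step 2: Ripple.* Put $\gamma_n=\theta_{G_0}(n\Omega)+\pi/2=O(1/n)$. The term of (A.2) with $z_n=\mathrm e^{j\theta_{G_0}(n\Omega)}$ is
$$q_n(t)=\sin\gamma_n\,(1-\cos n\Omega t)-\cos\gamma_n\sin n\Omega t.$$
Since $|x-\sin x|\le\min(2|x|,x^2)$, for large $n$ and all real $t$,
$$\int_0^tq_n\le C\min\Big(\frac{|t|}n,\,t^2\Big)-\frac{1-\cos n\Omega t}{2n\Omega}.\tag{A.7}$$
For large integers $N$, the waveform
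$$f=f_0+N^{-1/2}q_N+\sum_{|l|\le L}a_lq_{N^2+l}$$
is admissible. Uniformly in $t$, as $N\to\infty$,
$$f(t)=f_0(t)-a(t)\sin N^2\Omega t+o(1).\tag{A.8}$$
By (A.7), on $[-\eta,T]$,
$$\int_0^tf\le-c_0t^2+\frac{Ct^2}{\sqrt N}+C\min\Big(\frac{|t|}{N^2},\,t^2\Big)-\frac{1-\cos N\Omega t}{2N^{3/2}\Omega}.$$
If $|t|\ge1/(N\Omega)$, the third term is at most $C\Omega t^2/N$. If $|t|\le1/(N\Omega)$, the last term is at most $-\sqrt N\,\Omega t^2/8$, which absorbs the third. Thus $\int_0^tf\le-c_0t^2/2$ for large $N$, and Lemma 2 applies to $f$.

Take $N$ large, and then take $\varepsilon<\eta/2$ small in Lemma 2. By (A.8) and Step 1, the resulting $e$ and $F$ satisfy
$$|F-E_0|<d_0/4\ \text{ on }[0,T],\qquad \xi\int_\eta^{T-\eta}|e|\,dt\le d_0/2,\tag{A.9}$$
$$\xi\int_Ie_+\,dt>\max_{[0,T]}|F|,\qquad F(T-w)-F(s)>2d_0\ \ (s\in I).\tag{A.10}$$
For (A.10), we use that $f_0\ge0$ on $I$, that the positive part of a sine has mean $1/\pi$, and that $E_0(T)-E_0(s)\ge4d_0$ on $I$.

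*Step 3: Gains.* For $d\ge d_0$, let $\overline k_d(\varphi)$ equal $1$ for $\varphi\ge-d$, equal $1+\xi$ for $\varphi\le-2d$, and be linear in between. With $\underline k=1$, the agent equation is
$$\dot\varphi=e+(\overline k_d(\varphi)-1)\,e_+.$$
Let $\varphi_d$ be its solution with $\varphi_d(-w)=0$. It depends continuously on $d$. The difference $\varphi_d-F$ is nondecreasing, is zero on $[-w,w]$, and is constant on every interval where $\varphi_d\ge-d$.

First, we show that
$$\varphi_d<0\ \text{ on }(w,T-\eta]\qquad\text{for every }d\ge d_0.\tag{A.11}$$
Take $t$ in this interval and put $t'=\min(t,\eta)$. By (A.9), $\varphi_d-F$ increases by at most $d_0/2$ on $[t',t]$.

- Suppose that $\varphi_d>-d$ on $[w,t']$, so that $\varphi_d=F$ there. If $t\le\eta$, Lemma 2 gives $\varphi_d(t)<0$. If $t>\eta$, then $\varphi_d(t)\le E_0(\eta)+3d_0/4<0$.
- Otherwise, let $s$ be the last time in $[w,t']$ with $\varphi_d(s)\le-d$. By (A.6) and (A.9), $F(t)-F(s)<d_0/2$. Hence $\varphi_d(t)\le-d+F(t)-F(s)+d_0/2<0$.

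Second, $\varphi_{d_0}(T-w)>0$. Indeed, if $\varphi_{d_0}\le-2d_0$ throughout $I$, the first inequality in (A.10) would give $\varphi_{d_0}(T-\eta/2)>0$, a contradiction. So $\varphi_{d_0}(s)>-2d_0$ for some $s\in I$, and the second inequality in (A.10) gives the claim.

For large $d$, on the other hand, $\varphi_d=F$ on $[-w,T]$, so $\varphi_d(T-w)<0$. Hence some $d>d_0$ gives $\varphi_d(T-w)=0$. For this $d$ and $t\in[T-\eta,T-w)$, periodicity of $e$ and Lemma 2 give
$$\varphi_d(t)\le-\int_t^{T-w}e=F(t-T)<0.$$

Together with (A.11), this shows that $\varphi_d$ is positive on $(-w,w)$, negative on $(w,T-w)$, and zero at the endpoints. Give every agent the periodic extension of $\varphi_d$. The agents then produce exactly the pulse input, which produces $e$. By Lemma 2, $e(\pm w)\ne0$.

**Case 2: $\lim\theta_{G_0}\le-\pi$.**

Choose $\Omega>0$ with $\theta_{G_0}(\Omega)=-\pi/2$. For small $\gamma>0$, the choice $S=\{1\}$ and $z_1=\mathrm e^{-j(\pi/2+\gamma)}$ gives the admissible waveform
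$$f(t)=-\sin\gamma-\sin(\Omega t-\gamma).$$
On $(0,T)$ it is first negative and then positive. Its mean is negative and $\dot f(0)<0$, so Lemma 2 applies for small $\eta$. Fix $\gamma$ so small that $k_0=\int_0^Tf_-\big/\int_0^Tf_+$ lies in $(1,\rho)$.

With $e$ from Lemma 2, put
$$k=\frac{\int_w^{T-w}e_-\,dt}{\int_w^{T-w}e_+\,dt},\qquad \varphi(t)=\int_w^t(ke_+-e_-)\quad(w\le t\le T-w).$$
Then $\varphi(T-w)=0$. As $\varepsilon\to0$, $k\to k_0$ and $\varphi$ converges uniformly to $\int_0^t(k_0f_+-f_-)$, which is negative on $(0,T)$. For small $\varepsilon$, therefore, $1<k<\rho$ and $\varphi<0$ on $[\eta_1,T-\eta_1]$. Part 2) of Lemma 2 extends this inequality to $(w,T-w)$.

Set $\varphi=F$ on $[-w,w]$. Take $\underline k=1$, and let $\overline k=k$ for $\varphi<0$ and $\overline k=1$ otherwise. The periodic extension of $\varphi$ closes the loop as in Case 1. □

### A.3 Proof of Theorem 3

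The plant $(s+1)^3/(s+9)^4$ lies in $\mathcal P^*$, because its phase minus $\psi^*$ is the phase of the SPR function $(s+1)/(s+9)^2$. Since $\psi^*(3)=2\arctan(4/3)>\pi/2$, condition (9) fails.

Now let $\overline k_i=\underline k_i$. Set $e=0$ for $t<0$ and $E(t)=\int_0^te$. Then $\Phi_i(\varphi_i(t))=E(t)+\phi_i$, where $\phi_i=\Phi_i(\varphi_i(0))$. Hence $v(t)$ is a subgradient at $E(t)$ of
$$\Psi(E)=\sum_{i=1}^m\max_{U\in\{U_n,U_p\}}(U-u_r/m)(E+\phi_i).$$
This function is convex, nonnegative, and Lipschitz. In particular, $\int_0^{t_1}ve\,dt=\Psi(E(t_1))-\Psi(0)\ge-C$.

Let $Y$ be the noncausal convolution operator with frequency response $Y(j\omega)=\mathrm e^{-j\psi^*(\omega)}$, that is,
$$Y(s)=\frac{(1-s)(9+s)}{(1+s)(9-s)}=1+\frac85\Big(\frac1{1+s}-\frac9{9-s}\Big).$$
Integration by parts gives
$$(Ye)(t)=e(t)+\int_{\mathbb R}\chi(\tau)\big(E(t)-E(t-\tau)\big)\,d\tau,$$
where $\chi(\tau)=\frac85\mathrm e^{-\tau}$ for $\tau>0$ and $\chi(\tau)=\frac85\cdot81\,\mathrm e^{9\tau}$ for $\tau<0$. Note that $\chi\ge0$ and $\int\tau\chi\,d\tau=0$.

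Because $\Psi$ is convex and $\Psi\circ E$ is Lipschitz,
$$\int_0^{t_1}v(t)\big(E(t)-E(t-\tau)\big)dt\ge\int_0^{t_1}\big[\Psi(E(t))-\Psi(E(t-\tau))\big]dt\ge\tau\big[\Psi(E(t_1))-\Psi(0)\big]-C\tau^2.$$
Integrating against $\chi$ gives $\int_0^{t_1}v\,Ye\,dt\ge-C$, uniformly in $t_1$.

For $G\in\mathcal P^*$, (6) gives $\operatorname{Re}(YG)\ge\delta|G|^2$ for some $\delta>0$. With $y$ as in Appendix A.1, Parseval's identity yields
$$\delta\int_0^\infty y^2dt\le\int_0^{t_1}v\,Yy\,dt\le C+\int_0^{t_1}v\,Y(y+e)\,dt.$$
The signal $y+e$ vanishes for $t<0$, decays exponentially on $[0,t_1]$, and is uniformly bounded afterward. The kernel of $Y-1$ decays exponentially, so the last integral is bounded independently of $t_1$. Thus $e\in L^2$, and $e\to0$ as before. □
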